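\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,enumerate}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\alg}{\mathrm{L}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\artanh}{artanh}

\title{Clustering from multiple samples: how many, and how long?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ distributions with disjoint supports are observed only through $M$ unlabeled samples, each drawn from a mixture of them with unknown weights. Lee, Gilad-Bachrach and Caruana showed that two large enough samples reveal the supports if the weights have a gap on every subset of the components. We show that a gap $\gamma$ between pairs of components is enough, and we find how much data is needed. Let the weights be at least $b$, and let the unions of the supports lie in a class of VC dimension $d$. For two samples, the optimal sample size for error $\epsilon$ and confidence $1-\delta$ is
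$\Theta\big((d\log\frac1{b\epsilon}+\log\frac1\delta)/(b\gamma^2\epsilon)\big)$,
and a tree of empirical risk minimizers attains it. For $M$ samples of $2n$ points each, the problem is governed by
$M\min\{nb\gamma^2,(nb)^2\gamma^4,(nb)^4\gamma^4\}$.
Up to one logarithmic factor, clustering is possible exactly when this quantity exceeds $(d+\log\frac1\delta)/\epsilon$. This holds down to two points per sample. It needs no rank condition on the weights and no knowledge of $K$, $b$ or $\gamma$.
\end{abstract}

\section{Introduction}

A single sample from a mixture says little about the components unless their shapes are restricted. Several samples with different mixing weights say much more, because the regions that belong to one component gain and lose mass together. Lee, Gilad-Bachrach and Caruana \cite{LGC} turned this observation into the Double Sample Clustering (DSC) algorithm. Their main theorem \cite[Theorem 2]{LGC} states that DSC recovers components with disjoint supports from two sufficiently large samples, given a binary learning algorithm that can separate the clusters.

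The theorem has three limitations:
\begin{enumerate}[(a)]
\item The two weight vectors must differ in every coordinate after conditioning on any set of two or more clusters. This fails in simple cases in which the clusters are identifiable.
\item The sample size given by the proof grows like $1/\epsilon^2$, and like the fourth power of both $K$ and the inverse gap. No lower bound is given.
\item Each sample must be large enough to train a classifier. In topic modeling the samples are documents, which are many and short.
\end{enumerate}
In this work we address all three. Theorem~\ref{thm:two} keeps the setting of DSC, weakens the gap assumption and attains the optimal sample size. Theorem~\ref{thm:many}, our main result, applies to any number of samples of any length from two points upward. Theorem~\ref{thm:lower} gives the lower bounds.

\subsection{Definitions and Notations}

The space $X$ is partitioned into clusters $C_1,\dots,C_K$, with $K\ge2$, and $\theta_i$ is a probability measure with $\theta_i(C_i)=1$. For $j=1,\dots,M$ the weight vector $\Phi^j=(\phi^j_1,\dots,\phi^j_K)$ defines the mixture $D_j=\sum_i\phi^j_i\theta_i$. The sample $S_j$ consists of $2n_j$ draws from $D_j$, where $n_j\geq1$, and all draws are independent. We write $S_j'$ and $S_j''$ for the two halves of $S_j$ and set $N=\sum_jn_j$. When the $n_j$ are equal we denote them by $n$.

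Logarithms are natural, $[k]=\{1,\dots,k\}$, and $\epsilon,\delta\in(0,1)$. The letter $A$ denotes a sufficiently large universal constant. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are also universal. The goal is the one set in \cite{LGC}.

\begin{definition}
A partition of $X$ \emph{$\epsilon$-clusters} $\theta_1,\dots,\theta_K$ if for each $i$ it has a cell $L$ with $\theta_i(L)\ge1-\epsilon$ and $\theta_k(L)<\epsilon$ for all $k\ne i$.
\end{definition}

Let $\cH$ be a class of subsets of $X$ with VC dimension at most $d$. We make the usual measurability assumptions, which hold for instance when $\cH$ is countable. A finite partition is \emph{admissible} if every union of its cells is in $\cH$. Whenever $d$ appears in a result, we assume that the true partition $C=(C_1,\dots,C_K)$ is admissible. This is the VC form of the requirement in \cite{LGC} that the learner compete with all unions of clusters.

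The gap used in \cite{LGC} is
\begin{equation}\label{eq:oldgap}
g=\min_{I\subseteq[K],\,|I|>1}\ \min_{i\in I}\left|\frac{\phi^1_i}{\sum_{k\in I}\phi^1_k}-\frac{\phi^2_i}{\sum_{k\in I}\phi^2_k}\right|.
\end{equation}
We ask only that the ratio of any two weights vary between the samples.

\begin{definition}\label{def:gap}
Positive weights have \emph{ratio gap} $\gamma\in(0,1]$ if for all $i\ne k$ and all $u\in\mathbb R$,
\[
\frac1M\sum_{j=1}^M\min\left\{1,\Big(\log\frac{\phi^j_i}{\phi^j_k}-u\Big)^2\right\}\ge\gamma^2 .
\]
\end{definition}

For $M=2$ put $\ell_i=\log(\phi^1_i/\phi^2_i)$. The two logarithms in Definition~\ref{def:gap} then differ by $|\ell_i-\ell_k|$, so ratio gap $\gamma$ implies $|\ell_i-\ell_k|\ge2\gamma$. The logistic function is $\frac14$-Lipschitz, so taking $I=\{i,k\}$ in \eqref{eq:oldgap} gives $|\ell_i-\ell_k|\ge4g$. Hence \emph{gap $g$ implies ratio gap $g/2$}.

\subsection{Examples}

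Let $\Phi^1=(\frac13,\frac13,\frac13)$ and $\Phi^2=(\frac16,\frac13,\frac12)$. Here $g=0$. An optimal classifier at the root of the DSC tree may cut $C_2$ in two, and the pieces are never merged. The ratio gap, however, is a positive constant.

Next let $\Phi^1$ be uniform and let $\phi^2_i$ be proportional to $e^{i/K}$. Then $b$ and $\gamma$ are of order $1/K$, while $g=O(1/K^2)$. For constant $\epsilon$ and $\delta$, the analysis of DSC asks for $\Omega(dK^{15})$ points. Theorem~\ref{thm:two} asks for $O(dK^3\log K)$.

Finally, consider documents of two words each, such as search queries, with words represented by feature vectors. The weights of a document cannot be estimated, however many documents there are. Nevertheless, about $d/(b^4\gamma^4\epsilon)$ documents suffice to assign words to topics, including words that were never observed. In the worst case this many are necessary.

Table~\ref{tab:summary} summarizes the bounds. All proofs are in the appendix.

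\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
&\textbf{Two samples: size $n$}&\textbf{$M$ samples: value of $M\Psi$}\\
\hline\hline
DSC \cite{LGC}&$\frac{dK^2}{bg^2\epsilon^2}+\frac{dK^4}{b^3g^4}$&not covered\\
\hline
Sufficient (this work)&$\frac{d}{b\gamma^2\epsilon}\log\frac1{b\epsilon}$&$\frac d\epsilon\log\frac1{b\gamma\epsilon}$\\
\hline
Necessary (this work)&$\frac{d}{b\gamma^2\epsilon}\log\frac1{b\epsilon}$&$\frac d\epsilon\log\frac1{\epsilon}$\\
\hline
\end{tabular}
\caption{\label{tab:summary}Bounds for constant $\delta$, up to universal constants. All weights are at least $b$, and $\Psi=\min\{nb\gamma^2,(nb)^2\gamma^4,(nb)^4\gamma^4\}$. Under the assumptions of DSC one may take $\gamma=g/2$.}
\end{table}

\subsection{Comparison to prior art}

The closest result is \cite[Theorem 2]{LGC}, which does not state its sample size. Its proof calls the learner with accuracy of order $\min\{g^2b/K^2,\epsilon g/K\}$ and uses $4/b$ times as many points as the learner needs. With the agnostic VC rate this gives the first row of Table~\ref{tab:summary}.

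Later work has mostly relaxed the assumption of disjoint supports, at the price of stronger assumptions on the weights. Blanchard and Scott \cite{BS} and Katz-Samuels, Blanchard and Scott \cite{KBS} recover jointly irreducible components. Roberts et al.\ \cite{RMGL} prove identifiability when each component has an anchor region. These results need a weight matrix of rank $K$, and hence $M\ge K$, and they concern large samples. Lu et al.\ \cite{Lu} learn a classifier from several unlabeled samples whose weights are known. Ritchie, Vandermeulen and Scott \cite{RVS} obtain consistency from pairs of points, but both points of a pair come from one component. These works allow overlapping components and ours does not. We are not aware of earlier matching bounds for the problem of \cite{LGC}, or of a result that trades the number of samples against their length in this model.

Related trade-offs are known on finite spaces. Our middle regime, in which $Mn$ grows like $\sqrt{Md}$, corresponds to the square root threshold of the bipartite stochastic block model \cite{FP,NST}. Several regimes also appear in closeness testing \cite{CDVV,DGKPP} and in likelihood-free hypothesis testing \cite{GP}. In those testing problems the groups of observations to be compared are given. Here the groups are what has to be learned.

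We borrow several ideas. Sweeping the class weights of a binary learner is the probing reduction of Langford and Zadrozny \cite{LZ}. The fast rate under bounded noise, and the need for a logarithm in it, are due to Massart and N\'ed\'elec \cite{MN}. Betting on the order within a pair was used to test exchangeability by Saha and Ramdas \cite{SR}. Normalizing by observed counts appears in \cite{CDVV}, and hiding informative light items among uninformative heavy ones goes back to Batu et al.\ \cite{Batu}.

\section{Two samples and the Ratio Sweep Clustering (RSC) algorithm}

In this section $M=2$. DSC gives the two samples equal total weight at each node. A cluster that is then equally represented in both gives the learner no reason to keep it whole. RSC instead tries a grid of weightings and keeps those that are far from balancing any cluster.

For $u\in\mathbb R$ let $p(u)=1/(1+e^{-u})$. Let $\nu_u$ be the law of the following labeled point: with probability $1-p(u)$ draw from $D_1$ and use the label $+1$, and otherwise draw from $D_2$ and use the label $-1$. Given $n$ points from each mixture, we simulate $n$ independent draws from $\nu_u$ by tossing a coin for each index.

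On $C_i$ the log-odds of the label are $\ell_i-u$. Therefore the best classifier changes only when $u$ crosses one of the $\ell_i$, and between crossings the label noise is bounded. The algorithm locates the crossings by comparing neighboring classifiers. It then arranges one classifier from each intermediate range in a search tree.

\begin{algorithm}[H]
\caption{\textbf{Ratio Sweep Clustering (RSC)}}
\textbf{Inputs:} Samples $S_1,S_2$, a binary learning algorithm $\alg$, and $b,\gamma$.

\textbf{Outputs:} A tree of classifiers.

\textbf{Algorithm:}
\begin{enumerate}
\item Let $s=\gamma/8$ and $U=\{u\in s\mathbb Z:|u|\le1+\log(1/b)\}$.
\item For each $u\in U$, simulate $n$ draws from $\nu_u$ using $S_1',S_2'$, and apply $\alg$ to get $h_u$.
\item For each $u$ with $u\pm s\in U$, simulate $n$ draws from $\nu_u$ using $S_1'',S_2''$. \emph{Mark} $u$ if $h_{u-s}$ and $h_{u+s}$ disagree on at least $bn/2$ of them.
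\item For each marked $u$ other than the largest, if no point of $(u,u+2s]$ is marked, declare $u+3s$ a \emph{cut}.
\item Return $T(0,1)$, where $T(a,a')$ is defined as follows.
\begin{enumerate}
\item If no cut $t$ has $p(t)\in(a,a')$, it is a leaf.
\item Otherwise take such a cut with $p(t)$ closest to $(a+a')/2$. The root is $h_t$. Points labeled $-1$ go to $T(a,p(t))$ and points labeled $+1$ go to $T(p(t),a')$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The next condition is the one in \cite{LGC}, without the requirement that the learner estimate its own error.

\begin{definition}
The algorithm $\alg$ \emph{separates} the clusters with sample size $n_\alg(\cdot,\cdot)$ if the following holds for every law $\nu$ on $X\times\{\pm1\}$. Given at least $n_\alg(\epsilon',\delta')$ draws from $\nu$, with probability at least $1-\delta'$ its error exceeds that of the best union of clusters by at most $\epsilon'$.
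\end{definition}

\begin{theorem}\label{thm:two}
Let $M=2$, and let the weights be at least $b$ with ratio gap $\gamma$. RSC makes at most $G=1+16(1+\log\frac1b)/\gamma$ calls to $\alg$. With probability at least $1-\delta$ it returns a tree with exactly $K$ leaves that $\epsilon$-clusters $\theta_1,\dots,\theta_K$, in each of the following cases:
\begin{enumerate}
\item $\alg$ separates the clusters and
$n\ge\max\big\{n_\alg\big(\frac{b\gamma\epsilon}{400},\frac\delta{2G}\big),\ \frac{24}b\log\frac{2G}\delta\big\}$.
\item $\alg$ minimizes the empirical error over $\cH$ and
\[
n\ge A\,\frac{d\log\frac1{b\epsilon}+\log\frac1\delta}{b\gamma^2\epsilon}.
\]
\end{enumerate}
\end{theorem}

The first part gives the conclusion of \cite[Theorem 2]{LGC} under a weaker gap assumption. The cost is that RSC is told $b$ and makes $G$ calls to the learner, where DSC makes $2K-1$. The second part is optimal by Theorem~\ref{thm:lower}. Neither part has a factor for the depth of the tree, because the margins along each path grow geometrically.

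\section{Short samples and the Matched Pairs Clustering (MPC) algorithm}

We now allow any $M$ and any $n_j\ge1$. Weights may be zero. When the samples are short there is no hope of estimating their weights, so we use a symmetry that holds whatever the weights are. If two points lie in the same cluster, exchanging them between their samples does not change the likelihood of the data.

This suggests a way to test a candidate partition $P$. A second partition $F$, the challenger, matches points that $P$ puts together and $F$ puts apart. For each matched pair it bets on which point came from which sample. If $P$ is correct, every bet is fair. If $P$ mixes clusters and $F$ is correct, the challenger has an advantage, since a sample whose first half is rich in one cluster tends to have a second half rich in the same cluster.

To define the bets, list the points of $S_1'',\dots,S_M''$ in uniformly random order as $z_1,\dots,z_N$. Let $J_a$ be the index of the sample that $z_a$ came from. For disjoint sets $B,B'$ and $t\in[0,1]$, define the \emph{score} of sample $j$ by
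\begin{equation}\label{eq:score}
s^t_{B,B'}(j)=\E\left[\frac{U-V}{U+V}\right],\qquad
U\sim\mathrm{Bin}(|S_j'\cap B|,1-t),\quad V\sim\mathrm{Bin}(|S_j'\cap B'|,t).
\end{equation}
The expectation is over the independent variables $U,V$ only. We set $0/0=0$ and count points with multiplicity. The thinning by $t$ and $1-t$ puts a light cell and a heavy cell on the same scale.

For a challenger $F$, let $m_i$ be the number of indices $a$ with $z_a\in F_i$. For distinct cells with $m_i,m_k>0$ put
\[
s_{ik}=s^t_{F_i,F_k}\quad\text{with}\quad t=\frac{m_i}{m_i+m_k}.
\]
Then $|s_{ik}|\le1$ and $s_{ki}=-s_{ik}$. Join $a,a'\in[N]$ by an edge if $z_a,z_{a'}$ are in the same cell of $P$ and in different cells of $F$. Let $\mathcal M(P,F)$ be the maximal matching obtained by scanning these edges greedily in lexicographic order. For $0<\eta\le\frac14$, the \emph{wealth} of the challenger is
\begin{equation}\label{eq:wealth}
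W_\eta(P,F)=\prod_{\{a,a'\}\in\mathcal M(P,F)}\Big(1+\eta\big(s_{ik}(J_a)-s_{ik}(J_{a'})\big)\Big),
\end{equation}
where in each factor $z_a\in F_i$ and $z_{a'}\in F_k$. Finally, let $\Lambda_k=\big(ek^2(1+N/d)\big)^{2d}$.

\begin{algorithm}[H]
\caption{\textbf{Matched Pairs Clustering (MPC)}}
\textbf{Inputs:} Samples $S_1,\dots,S_M$, the class $\cH$ with the bound $d$, and $\delta$.

\textbf{Outputs:} A partition of $X$.

\textbf{Algorithm:}
\begin{enumerate}
\item Pool and shuffle the second halves of the samples.
\item Call $P$ \emph{refuted} if $W_{1/q}(P,F)\ge\Lambda_kk^2q^2/\delta$ for some integer $q\ge4$ and some admissible $F$ with $k\ge2$ cells.
\item Among the admissible partitions that are not refuted, return one with the fewest cells. If there is none, return $\{X\}$.
\end{enumerate}
\end{algorithm}

The performance of MPC depends on how far the weights of any two clusters are from being proportional.

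\begin{definition}
The \emph{separation} $\rho$ and the \emph{effective size} $\Gamma$ of the samples are
\[
\rho=\min_{i\ne k}\ \min_{t\in[0,1]}\ \frac1M\sum_{j=1}^M
\frac{n_j^2\big((1-t)\phi^j_i-t\phi^j_k\big)^2}{1+n_j\big((1-t)\phi^j_i+t\phi^j_k\big)},
\qquad \Gamma=\frac{M\rho^2}{1+\rho}.
\]
\end{definition}

The separation is zero exactly when two of the vectors $(\phi^1_i,\dots,\phi^M_i)$ are proportional. In that case the two components can be merged without changing any $D_j$, so even $K$ is not identifiable.

\begin{theorem}\label{thm:many}
Suppose that
\[
\Gamma\ge A\,\frac{d\log\big(K(1+N/d)\big)+\log\frac1\delta}{\epsilon}.
\]
Then with probability at least $1-\delta$, MPC returns a partition with exactly $K$ cells, which can be numbered $L_1,\dots,L_K$ so that $\sum_i\theta_i(X\setminus L_i)<\epsilon$. In particular, this partition $\epsilon$-clusters $\theta_1,\dots,\theta_K$.
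\end{theorem}

Apart from the argument of the logarithm, this is the usual VC guarantee for $\Gamma$ correctly labeled points from each cluster. In terms of $b$ and $\gamma$ it takes the following form. Put
\[
\lambda=nb,\qquad \Psi=\min\{\lambda\gamma^2,\ \lambda^2\gamma^4,\ \lambda^4\gamma^4\}.
\]

\begin{corollary}\label{cor:many}
Let every sample have $2n$ points, and let the weights be at least $b$ with ratio gap $\gamma$. The conclusion of Theorem~\ref{thm:many} holds whenever
\[
M\Psi\ge A\,\frac{d\log\frac1{b\gamma\epsilon}+\log\frac1\delta}{\epsilon}.
\]
\end{corollary}

There are three regimes. When $nb\ge1/\gamma^2$, only the total number of points matters, and splitting the data into more samples costs nothing. When $1\le nb\le1/\gamma^2$, halving the length of the samples requires four times as many of them. When $nb\le1$, a sample may well miss a cluster, and halving the length requires sixteen times as many.

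\section{Lower bounds}

The next theorem shows that these regimes belong to the problem. It applies to randomized algorithms that may return any partition and that know $\cH$, $K$ and all the parameters.

\begin{theorem}\label{thm:lower}
Let $d\ge8$, $M\ge2$, $n\ge1$ and $b,\gamma,\epsilon,\delta\in(0,1/A]$. Suppose that for every class of VC dimension at most $d$, some algorithm $\epsilon$-clusters with probability at least $1-\delta$ from $M$ samples of $2n$ points, on every admissible instance with $K\le3$, weights at least $b$ and ratio gap $\gamma$. Then
\[
Mnb\gamma^2\ge\frac{d\log\frac1{b\epsilon}+\log\frac1\delta}{A\epsilon}
\qquad\text{and}\qquad
M\Psi\ge\frac{d\log\frac1{\epsilon}+\log\frac1\delta}{A\epsilon}.
\]
If instead $M=2$ and success is required only when the gap \eqref{eq:oldgap} is at least $g\in(0,1/A]$, then $nbg^2\ge(d\log\frac1\epsilon+\log\frac1\delta)/(A\epsilon)$.
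\end{theorem}

The first inequality matches Theorem~\ref{thm:two} up to a universal constant. The second matches Corollary~\ref{cor:many} up to a universal constant when $\epsilon\le b\gamma$, and otherwise up to the ratio of $\log\frac1{b\gamma\epsilon}$ to $\log\frac1\epsilon$. The last statement shows that the stronger gap assumption of DSC can save at most a logarithm in the worst case.

\section{Conclusions}

Multiple samples identify disjoint clusters as soon as no two clusters have proportional weights. For two samples we found the optimal sample size and attained it with a tree of classifiers. For many samples we found the trade-off between their number and their length, up to a logarithm.

Two questions remain open. We do not know whether the term $\log\frac1{b\gamma}$ in Corollary~\ref{cor:many} is needed for short samples. Also, MPC searches over all admissible partitions, so Theorem~\ref{thm:many} is a statistical result only. We do not know whether polynomially many calls to a binary learner can achieve its rate.

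\appendix
\section{Supplementary Material}

Notation introduced in a subsection is local to it. Besides standard concentration and information inequalities, we use three published results.

\begin{fact}[\cite{MN,GK}; see {\cite[display (3)]{ZH}}]\label{fact:erm}
There is a universal constant $A_0$ with the following property. Suppose that the Bayes classifier is in $\cH$, that $|\E[y\mid x]|\ge h$ almost surely, and that $nh^2>d$. Then for $w>0$, with probability at least $1-e^{-w}$, an empirical risk minimizer on $n$ examples has excess error at most $A_0\big(d\log(e+nh^2/d)+w\big)/(nh)$.
\end{fact}

\begin{fact}[\cite{HL}]\label{fact:nat}
A class of maps from $m$ points to $[k]$ with Natarajan dimension at most $d'$ has at most $\sum_{r\le d'}\binom mrk^{2r}$ members. The Natarajan dimension is the largest size of a set on which one can fix two distinct labels per point so that the class realizes every choice between them.
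\end{fact}

\begin{fact}[{\cite[Theorem 1.1 and (1.4)]{CLL}}]\label{fact:cll}
If $\sigma$ is a uniformly random permutation of $[m]$ and $f_1,\dots,f_m\ge0$ are functions on $[m]$, then
$\E\prod_af_a(\sigma(a))\le\prod_a\big(\E f_a(\sigma(a))^2\big)^{1/2}$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:two}}

Number the clusters so that $\ell_1<\dots<\ell_K$. Consecutive values differ by at least $\gamma=8s$, and $|\ell_i|\le\log(1/b)$. Let $\mu_u$ be the marginal of $\nu_u$ on $X$. Then $\mu_u(C_i)\ge b$ and $\mu_u\le e^{|u-v|}\mu_v$.

The Bayes classifier $c_u$ for $\nu_u$ is $+1$ exactly on the clusters with $\ell_i>u$. The excess error of a classifier $h$ is $\sum_iw_i(u)\,\theta_i(h\ne c_u)$, where $w_i(u)=|(1-p(u))\phi^1_i-p(u)\phi^2_i|$. This coefficient has two other forms:
\begin{equation}\label{eq:w}
w_i(u)=\mu_u(C_i)\tanh\frac{|\ell_i-u|}2=(\phi^1_i+\phi^2_i)\,|p(\ell_i)-p(u)|.
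\end{equation}
Let $\Delta_u=\min_i|u-\ell_i|$, and call $u\in U$ \emph{good} if $\Delta_u\ge s/2$. We first analyze RSC under two assumptions.

\begin{assumption}\label{as:learn}
For every good $u$, the excess error of $h_u$ under $\nu_u$ is at most $\epsilon_0=b\gamma\epsilon/400$.
\end{assumption}

\begin{assumption}\label{as:mark}
In step 3, $u$ is marked if $\mu_u(h_{u-s}\ne h_{u+s})\ge3b/4$, and it is not marked if this probability is at most $b/4$.
\end{assumption}

\begin{lemma}\label{lem:cuts}
Under Assumptions~\ref{as:learn} and~\ref{as:mark} there are exactly $K-1$ cuts, one in each interval $[\ell_i+\gamma/4,\ \ell_{i+1}-\gamma/4]$.
\end{lemma}

\begin{proof}
If $v$ is good then $\tanh(\Delta_v/2)\ge\tanh(\gamma/32)\ge\gamma/33$. For $|u-v|=s$, \eqref{eq:w} therefore gives
\[
\mu_u(h_v\ne c_v)\le e^{1/8}\cdot33\epsilon_0/\gamma\le b/8.
\]
If $|u-\ell_i|\le s/2$, then $u\pm s$ are good points of $U$, and $c_{u-s}\ne c_{u+s}$ on $C_i$. The learned classifiers disagree on mass at least $3b/4$, so $u$ is marked. If $u$ is tested and $\Delta_u\ge3s/2$, then $u\pm s$ are good and $c_{u-s}=c_{u+s}$, so $u$ is not marked.

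Thus the marked points form $K$ nonempty groups, the $i$th at distance less than $3s/2$ from $\ell_i$. Grid points in one group are at most $2s$ apart, and points in different groups are more than $5s$ apart. Step 4 selects the largest point of each group except the last. In group $i$ this point is in $[\ell_i-s/2,\ell_i+3s/2]$, so the cut is in $[\ell_i+5s/2,\ell_i+9s/2]$. The claim follows since $\gamma/4=2s$ and $\ell_{i+1}\geq \ell_i+8s$.
\end{proof}

\begin{lemma}\label{lem:tree}
Under Assumptions~\ref{as:learn} and~\ref{as:mark} the tree has $K$ leaves and $\epsilon$-clusters $\theta_1,\dots,\theta_K$.
\end{lemma}

\begin{proof}
Every cut is used once, so there are $K$ leaves. Consider the path that $C_i$ would follow if each $h_t$ were replaced by $c_t$, and let $L_i$ be the cell of its leaf in the actual tree. By Lemma~\ref{lem:cuts} these $K$ leaves are distinct.

Put $x=p(\ell_i)$, and let $a_1<a_2<\cdots$ be the values $p(t)<x$ on this path. They are visited in this order. When $a_{r+1}$ was chosen, the current interval was $(a_r,a')$ for some $a'>x$. If $a_{r+2}$ exists, it exceeds the midpoint of this interval, since otherwise it would be closer to the midpoint than $a_{r+1}$. Hence $x-a_{r+2}\le(x-a_r)/2$, and so $\sum_r1/(x-a_r)\le4/\min_r(x-a_r)$. The same holds for the values above $x$. Using both forms in \eqref{eq:w},
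\[
\sum_{t\text{ on the path}}\frac1{w_i(t)}\le\frac8{\min_tw_i(t)}\le\frac8{b\tanh(\gamma/8)}\le\frac{72}{b\gamma}.
\]
All cuts are good, so $\theta_i(h_t\ne c_t)\le\epsilon_0/w_i(t)$. A union bound along the path gives $\theta_i(X\setminus L_i)\le72\epsilon_0/(b\gamma)<\epsilon$. The cells are disjoint, so also $\theta_k(L_i)<\epsilon$ for $k\ne i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We have $|U|\le G$. The second halves are independent of the classifiers. By the Chernoff bound, Assumption~\ref{as:mark} fails with probability at most $Ge^{-nb/24}$. This is at most $\delta/2$ in both cases; in the second we use $\log(2G)=O(\log\frac1b+\frac1\gamma)$. By Lemma~\ref{lem:tree} it remains to show that Assumption~\ref{as:learn} fails with probability at most $\delta/2$. In the first case this is a union bound.

In the second case put $Y=nb\gamma^2\epsilon/(13200A_0)$. By the choice of $A$, $Y$ is at least a large constant times $d\log\frac1{b\epsilon}+\log\frac1\delta$. For good $u$, Fact~\ref{fact:erm} applies to $\nu_u$ with $h=\tanh(\Delta_u/2)$. Write $h=k_u\gamma/33$, so that $k_u\ge1$ and $nh\epsilon_0/A_0=k_uY$. Moreover,
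\[
d\log\Big(e+\frac{nh^2}d\Big)\le2d\log k_u+d\log\frac1{b\epsilon}+d\log\Big(e+\frac{13A_0Y}d\Big)\le\frac{k_uY}2.
\]
Hence the excess error of $h_u$ exceeds $\epsilon_0$ with probability at most $e^{-k_uY/2}$.

Since $\tanh(\Delta/2)\ge\min\{\Delta,1\}/3$, we have $k_u\ge11\min\{\Delta_u,1\}/\gamma$. For each integer $r\ge0$, at most $2K$ grid points have $\Delta_u\in[rs,(r+1)s)$. Treating the points with $\Delta_u\ge1$ separately, the total failure probability is at most
\[
2K\sum_{r\ge0}e^{-\max\{1,r\}Y/2}+Ge^{-5Y/\gamma}\le\frac\delta2,
\]
where we used $K\le1/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

We show that the true partition is not refuted, that it refutes every partition with at most $K$ cells and large empirical error, and that small empirical error implies small true error.

Let $\cF_k$ be the set of maps $f:X\to[k]$ such that $f^{-1}(I)\in\cH$ for all $I\subseteq[k]$. An admissible partition with at most $k$ cells becomes a member of $\cF_k$ once its cells are numbered.

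\begin{lemma}\label{lem:count}
The class $\cF_k$ has at most $\Lambda_k$ restrictions to any $2N$ points.
\end{lemma}

\begin{proof}
Take a set that $\cF_k$ shatters in the sense of Natarajan. For each of its points, a uniformly random $I\subseteq[k]$ contains exactly one of the two labels with probability $1/2$. So some $I$ does this for at least half of the points. These points are shattered by the sets $f^{-1}(I)\in\cH$. Hence the Natarajan dimension is at most $2d$. By Fact~\ref{fact:nat}, the number of restrictions is at most $k^{4d}\sum_{r\le2d}\binom{2N+2d}r\le\Lambda_k$.
\end{proof}

Let $N^j_i=|S_j''\cap C_i|$. Let $\cG$ be the $\sigma$-field generated by the first halves, the list $z_1,\dots,z_N$ and the counts $N^j_i$. All scores and matchings are determined by $\cG$. They depend on the partitions only through their restrictions to the $2N$ observed points.

\begin{lemma}\label{lem:exch}
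Given $\cG$, the vectors $(J_a)_{a:z_a\in C_i}$, $i\in[K]$, are independent. The $i$th is a uniformly random arrangement of the multiset that contains each $j$ exactly $N^j_i$ times.
\end{lemma}

\begin{proof}
The vector $J$ is uniform among those that contain each $j$ exactly $n_j$ times. Given $J$, the $z_a$ are independent with laws $D_{J_a}$. With respect to the $N$-fold product of $\sum_i\theta_i$, their density is $\prod_{i,j}(\phi^j_i)^{N^j_i}$. Thus, given $z$, all vectors $J$ with the same counts are equally likely. The first halves are independent of $(J,z)$.
\end{proof}

\begin{lemma}\label{lem:sound}
The true partition $C$ is refuted with probability at most $\delta/4$.
\end{lemma}

\begin{proof}
Condition on $\cG$, and fix $q$ and the restriction of $F$. Each pair in $\mathcal M(C,F)$ lies in one cluster. By Lemma~\ref{lem:exch}, swapping $J_a$ and $J_{a'}$ in any set of matched pairs preserves the law of $J$. A swap changes the factor $1+x$ of that pair in \eqref{eq:wealth} to $1-x$ and leaves the others unchanged. Averaging over all sets of pairs gives $\E[W_{1/q}(C,F)\mid\cG]=1$. The wealth is positive, so Markov's inequality and Lemma~\ref{lem:count} bound the probability of refutation by $\delta\sum_{k\ge2}k^{-2}\sum_{q\ge4}q^{-2}\le\delta/4$.
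\end{proof}

From now on the challenger is $C$, so $m_i=\sum_jN^j_i$. For $i\ne k$ and $t\in[0,1]$, write $s_j=s^t_{C_i,C_k}(j)$ and define
\[
Z_{ik}(t)=\sum_{j=1}^M\Big[(1-t)N^j_i\,(s_j-5\eta s_j^2)+tN^j_k\,(-s_j-5\eta s_j^2)\Big].
\]
This measures how well the scores from the first halves predict the second halves.

\begin{lemma}\label{lem:score}
There is a universal constant $A_1\ge2$ such that if $0<\eta\le\frac{\rho}{4A_1(1+\rho)}$, then for every $i\ne k$ and $t\in[0,1]$,
\[
\Pr\big[Z_{ik}(t)<M\rho/8\big]\le e^{-\eta M\rho/8}.
\]
\end{lemma}

\begin{proof}
Let $Z_j$ be the $j$th summand. The summands are independent. Fix $j$ and put
\[
x=(1-t)n_j\phi^j_i,\quad y=tn_j\phi^j_k,\quad v=x+y,\quad\Delta=\frac{x-y}v,\quad r_j=\frac{(x-y)^2}{1+v}.
\]
We claim that if $A_1$ is large enough and $\eta\le1/(4A_1)$, then
\begin{equation}\label{eq:mgf}
\E e^{-\eta Z_j}\le\exp\big(-\eta r_j/2+A_1\eta^2(1+r_j)\big).
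\end{equation}
If $v=0$ then $Z_j=0$ almost surely, so assume $v>0$.

\emph{The second half.} Given $S_j'$, the variable $Z_j$ is a sum of $n_j$ independent copies of a variable $\xi$ with $|\xi|\le2$,
\[
n_j\E\xi=v\Delta s_j-5\eta vs_j^2\qquad\text{and}\qquad n_j\E\xi^2\le4vs_j^2.
\]
Since $e^{-w}\le1-w+w^2$ for $|w|\le1$,
\[
\E[e^{-\eta Z_j}\mid S_j']\le\exp(-\eta v\Delta s_j+9\eta^2vs_j^2).
\]
The right side is convex in $s_j$. By Jensen's inequality, its expectation can only increase if $s_j$ is replaced by the random ratio $Q=(U-V)/T$ from \eqref{eq:score}, where $T=U+V$.

\emph{The first half.} Unconditionally, $T\sim\mathrm{Bin}(n_j,v/n_j)$. Given $T\ge1$, the ratio $Q$ is an average of $T$ independent signs with mean $\Delta$. Let $\zeta=\sqrt v\,(Q-\Delta\ind_{T\ge1})$. Then $\E\zeta=0$ and $|\zeta|\le2\sqrt v$. For $0\le w\le2$, Hoeffding's inequality gives
\[
\Pr[|\zeta|>w\sqrt v]\le2\E e^{-Tw^2/2}\le2\exp\big(-v(1-e^{-w^2/2})\big)\le2e^{-vw^2/5}.
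\]
So $\Pr[|\zeta|>w]\le2e^{-w^2/5}$ for all $w\ge0$, whatever the value of $v$. By the standard properties of centered sub-Gaussian variables, $\E e^{a\zeta}\le e^{O(a^2)}$ for all real $a$, and $\E e^{a\zeta^2}\le e^{O(a)}$ for $a\geq0$ below a universal constant.

Also $\Pr[T=0]\le e^{-v}$, and therefore
\[
\E e^{-v\ind_{T\ge1}}\le e^{-v}(2-e^{-v})\le e^{-v}(1+v)\le\exp\Big(-\frac{v^2}{2(1+v)}\Big).
\]
As $3\eta\Delta^2\le1$, Jensen's inequality yields $\E e^{-3\eta v\Delta^2\ind_{T\ge1}}\le e^{-3\eta r_j/2}$.

\emph{Combining the bounds.} We have
\[
-\eta v\Delta Q+9\eta^2vQ^2\le18\eta^2v\Delta^2-\eta v\Delta^2\ind_{T\ge1}-\eta\Delta\sqrt v\,\zeta+18\eta^2\zeta^2.
\]
Apply H\"older's inequality with exponents $3,3,3$ to the exponentials of the three random terms. This gives
\[
\log\E e^{-\eta Z_j}\le-\eta r_j/2+O\big(\eta^2(1+v\Delta^2)\big).
\]
Since $v\Delta^2\le r_j+1$, this proves \eqref{eq:mgf}.

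Now let $R=\sum_jr_j$. By definition $R\ge M\rho$, so $M+R\le R(1+\rho)/\rho$ and $A_1\eta(M+R)\le R/4$. Multiplying \eqref{eq:mgf} over $j$ gives $\E e^{-\eta Z_{ik}(t)}\le e^{-\eta R/4}\le e^{-\eta M\rho/4}$. Markov's inequality completes the proof.
\end{proof}

Let $\mathcal E$ be the event that $Z_{ik}(t)\ge M\rho/8$ for all $i\ne k$ and all fractions $t\in[0,1]$ with denominator at most $N$. This event is in $\cG$. On it,
\begin{equation}\label{eq:mi}
m_i\ge Z_{ik}(0)\ge M\rho/8\ge\Gamma/8>0\qquad\text{for all }i.
\end{equation}
Give the index $a$ the weight $1/m_i$ when $z_a\in C_i$. Let $w(P)$ be the total weight of the indices covered by $\mathcal M(P,C)$.

\begin{lemma}\label{lem:power}
On $\mathcal E$, with conditional probability at least $1-\delta/4$ given $\cG$, every admissible $P$ with at most $K$ cells satisfies
\[
\log W_\eta(P,C)\ge\frac{\eta M\rho}8\,w(P)-2\log\frac{4\Lambda_K}\delta.
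\]
\end{lemma}

\begin{proof}
All expectations here are conditional on $\cG$. Fix the restriction of $P$. If $z_a\in C_i$ is matched to a point of $C_k$, let $f_a=\eta s_{ik}-2\eta^2s_{ik}^2$. If $a$ is unmatched, let $f_a=0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ and $s_{ki}=-s_{ik}$, we have $\log W_\eta(P,C)\ge\sum_af_a(J_a)$. By Lemma~\ref{lem:exch} we can apply Fact~\ref{fact:cll} within each cluster, which gives
\[
\E\,W_\eta(P,C)^{-1/2}\le\prod_a\big(\E e^{-f_a(J_a)}\big)^{1/2}.
\]
For a matched index, $|f_a|\le\frac32\eta|s_{ik}|$, so $e^{-f_a}\le1-f_a+f_a^2\le1-\eta s_{ik}+5\eta^2s_{ik}^2$. Moreover $J_a=j$ with probability $N^j_i/m_i$. Hence
\[
\log\E e^{-f_a(J_a)}\le-\frac\eta{m_i}\sum_jN^j_i\big(s_{ik}(j)-5\eta s_{ik}(j)^2\big).
\]
For $t=m_i/(m_i+m_k)$ we have $\frac1{m_i}=(1-t)(\frac1{m_i}+\frac1{m_k})$ and $\frac1{m_k}=t(\frac1{m_i}+\frac1{m_k})$. So the bounds for the two members of a pair add up to
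\[
-\eta\Big(\frac1{m_i}+\frac1{m_k}\Big)Z_{ik}(t)\le-\frac{\eta M\rho}8\Big(\frac1{m_i}+\frac1{m_k}\Big).
\]
Summing over the pairs, $\E\,W_\eta(P,C)^{-1/2}\le e^{-\eta M\rho\,w(P)/16}$. By Markov's inequality the claimed bound fails for this $P$ with probability at most $\delta/(4\Lambda_K)$. There are at most $\Lambda_K$ restrictions.
\end{proof}

The last lemma is a weighted form of the usual VC symmetrization. For $f\in\cF_K$ let
\[
R(f)=\sum_i\theta_i(f\ne i),\qquad\hat R(f)=\sum_i\frac1{m_i}\big|\{a:z_a\in C_i,\ f(z_a)\ne i\}\big|.
\]

\begin{lemma}\label{lem:gen}
Condition on the cluster of each $z_a$, and suppose $m_*=\min_im_i>0$. With probability at least $1-\delta/4$, all $f\in\cF_K$ satisfy
$R(f)\le6\hat R(f)+\frac4{m_*}\log\frac{8\Lambda_K}\delta$.
\end{lemma}

\begin{proof}
Under this conditioning the $z_a$ are independent, each drawn from the component of its cluster. Let $z'$ be an independent copy of $z$, with empirical error $\hat R'$. Put $y=2\log(8\Lambda_K/\delta)\ge4$. A map $f$ that violates the bound has $R(f)>8/m_*$. The variable $\hat R'(f)$ has mean $R(f)$ and variance at most $R(f)/m_*$. By Chebyshev's inequality, $\hat R'(f)\ge R(f)/2$ with probability at least $1/2$. Hence the probability of a violation is at most
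\[
2\Pr\big[\exists f\in\cF_K:\ m_*(\hat R'(f)-3\hat R(f))>y\big].
\]
Swap each $z_a$ with $z_a'$ independently with probability $1/2$. Fix the $2N$ points and the restriction of $f$ to them, and consider the expectation of $\exp(\frac12m_*(\hat R'-3\hat R))$ over the swaps. It is a product over the indices $a$. If $f$ errs on both or neither of $z_a,z_a'$, the factor is at most $1$. Otherwise it is $\frac12(e^{v/2}+e^{-3v/2})$, where $v=m_*/m_i\in[0,1]$. This is convex in $v$ and at most $1$ at both endpoints, so it is at most $1$. Markov's inequality and Lemma~\ref{lem:count} bound the probability of a violation by $2\Lambda_Ke^{-y/2}=\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $B=d\log(K(1+N/d))+\log(1/\delta)$, so that $\Gamma\ge AB/\epsilon\ge1$. Both $\log\Lambda_K$ and $\log(N+1)$ are $O(B)$. Take $q=\lceil4A_1(1+\rho)/\rho\rceil$ and $\eta=1/q$. Then
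\[
\eta M\rho\ge\Gamma/(5A_1).
\]
Setting $t=0$ in the definition of $\rho$ shows that $M\rho\le N$. Hence $(1+\rho)/\rho=M\rho/\Gamma\le N$ and $\log q=O(B)$.

By Lemma~\ref{lem:score}, the event $\mathcal E$ fails with probability at most $K^2(N+1)^2e^{-\Gamma/(40A_1)}\le\delta/4$. So with probability at least $1-\delta$, the event $\mathcal E$ holds, $C$ is not refuted, and the conclusions of Lemmas~\ref{lem:power} and~\ref{lem:gen} hold. Assume all of these.

Since $C$ is not refuted, the output $P$ is admissible, is not refuted, and has at most $K$ cells. In particular $W_\eta(P,C)<\Lambda_KK^2q^2/\delta$. Lemma~\ref{lem:power} then gives $w(P)=O(B/\Gamma)$.

The matching $\mathcal M(P,C)$ is maximal, so the unmatched points in each cell of $P$ all belong to one cluster. Label the cell with the index of that cluster, or arbitrarily if it has no unmatched points. This defines a map $f\in\cF_K$ that errs only on matched points of the list. Thus $\hat R(f)\le w(P)$. Lemma~\ref{lem:gen} and \eqref{eq:mi} give $R(f)=O(B/\Gamma)$, which is less than $\epsilon$ for large $A$.

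Since $R(f)<1$, the map $f$ takes every value in $[K]$. Therefore $P$ has exactly $K$ cells, namely $L_i=f^{-1}(i)$, and $\sum_i\theta_i(X\setminus L_i)=R(f)<\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:many}}

\begin{proof}
Fix $i\ne k$ and $t$. The $j$th term in the definition of $\rho$ is $\Delta_j^2v_j^2/(1+v_j)$, where
\[
v_j=n\big((1-t)\phi^j_i+t\phi^j_k\big)\ge\lambda,\qquad
\Delta_j=\tanh\Big(\frac12\Big(\log\frac{\phi^j_i}{\phi^j_k}-\log\frac t{1-t}\Big)\Big),
\]
and $|\Delta_j|=1$ if $t\in\{0,1\}$. Since $\tanh(|u|/2)\ge\min\{|u|,1\}/3$, the ratio gap gives $\rho\ge\gamma^2\min\{\lambda,\lambda^2\}/18$. Therefore $\Gamma\ge\frac M2\min\{\rho,\rho^2\}\ge M\Psi/648$.

Put $Y=M\Psi/d$. We have $\Psi\ge n(b\gamma)^4$, so $N/d\le Y/(b\gamma)^4$. Also $K\le1/b$. Hence
\[
\log\big(K(1+N/d)\big)\le5\log\frac1{b\gamma}+\log(1+Y).
\]
By assumption $Y\ge\frac A\epsilon\log\frac2\epsilon$, so $\log(1+Y)/(\epsilon Y)$ tends to zero as $A$ grows, uniformly in $\epsilon$. The condition of Theorem~\ref{thm:many} thus holds once the constant in the corollary is large enough.
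\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

All the bounds use one family of components. They differ in the choice of weights.

Let $\alpha=32\epsilon$ and $\kappa\in(0,1]$. By Bertrand's postulate there is a prime $q$ with $\frac14\le\kappa\alpha(q-1)\le1$. For small $\epsilon$ we have $q\ge256$ and $\log q\ge\frac12\log\frac1{\kappa\epsilon}$. The space $X$ consists of three points $o_1,o_2,o_3$ and $m$ disjoint copies of the plane $\mathbb F_q^2$. When $K=2$ we delete $o_3$.

Let $\sigma=(\sigma_1,\dots,\sigma_m)$ select a non-vertical line in each plane. The clusters and components are as follows.
\begin{itemize}
\item $C_1$ consists of $o_1$ and the selected lines. The measure $\theta_1$ has mass $\alpha/(mq)$ at each point of these lines and mass $1-\alpha$ at $o_1$.
\item $C_2$ consists of $o_2$ and the other points of the planes. The measure $\theta_2$ has mass $\kappa\alpha/(mq)$ at each of these other points, $\kappa\alpha(q-1)$ in total, and the rest at $o_2$.
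\item $C_3=\{o_3\}$.
\end{itemize}

Let $\cH$ consist of the sets that meet each plane in the empty set, a line, or the complement of one of these. Two points determine a line, so a shattered set of $v$ points in one plane satisfies $2^v\le2(1+v+\binom v2)$. This forces $v\le5$. The VC dimension of $\cH$ is thus at most $5m+3$, and all the partitions above are admissible.

The weights may be fixed, or random and independent of $\sigma$. Let $Q_\sigma$ be the law of the data given $\sigma$. Call $\sigma$ and $\sigma'$ \emph{neighbors} if they differ in one plane.

\begin{lemma}\label{lem:fano}
Suppose that for each $m$ with $5m+3\le d$, all neighbors satisfy $\KL(Q_\sigma\|Q_{\sigma'})\le B\alpha/m$, and some algorithm $\epsilon$-clusters with probability at least $1-2\delta$ under every $Q_\sigma$. Then
$B=\Omega\big((d\log\frac1{\kappa\epsilon}+\log\frac1\delta)/\epsilon\big)$.
\end{lemma}

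\begin{proof}
Say that a set \emph{captures} a line if it contains at least half of the line and at most a quarter of its plane. The points of a uniformly random non-vertical line above distinct abscissas are uniform and pairwise independent. So the number of them in a fixed set of at most $q^2/4$ points has mean and variance at most $q/4$. By Chebyshev's inequality, a fixed set captures a random line with probability at most $4/q$.

Let $L$ be the output cell that contains $o_1$. On success, $\theta_1(X\setminus L)\le\epsilon$ and $\theta_2(L)<\epsilon$. The first inequality leaves at most $m/16$ planes in which $L$ has less than half of the selected line. The second leaves at most $32\epsilon m\le m/16$ planes in which $L$ has more than an eighth of the other points. Since $q+q^2/8\le q^2/4$, the set $L$ captures at least $7m/8$ of the selected lines.

Take $\sigma$ uniform and fix a plane $l$. Compare the joint law of $(\sigma,L)$ with the law obtained by replacing $\sigma_l$ by an independent copy after $L$ is produced. By convexity and data processing, the divergence between these laws is at most $B\alpha/m$ in both directions. Under the second law, $L$ captures $\sigma_l$ with probability at most $4/q$. We use the fact that if an event has probabilities $x$ and $x'$ under two laws, the divergence of the first from the second is at least $x\log(1/x')-\log2$.

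First take $m=\lfloor(d-3)/5\rfloor\ge d/12$. For some $l$, the capture probability under the first law is at least $\frac78(1-2\delta)\ge\frac12$. Hence
\[
B\alpha/m\ge\tfrac12\log(q/4)-\log2\ge\tfrac14\log q.
\]
Next take $m=1$. Capture fails with probability at most $2\delta$ under the first law and at least $\frac12$ under the second. Hence
\[
B\alpha\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge\tfrac14\log\tfrac1\delta.
\]
Together these inequalities prove the lemma.
\end{proof}

For short samples we use random weights, with $K=3$ and $\kappa=1$. Put $\tau=3\gamma\le\frac12$ and $\omega=\max\{4b,1/(4n)\}$. Each sample independently receives a type $\xi\in\{+1,-1,0\}$, with probabilities $\frac14,\frac14,\frac12$, and the weights
\begin{equation}\label{eq:prior}
\Phi=\begin{cases}
\big(2b(1+\xi\tau),\ 2b(1-\xi\tau),\ 1-4b\big)&\text{if }\xi=\pm1,\\
\big(\omega/2,\ \omega/2,\ 1-\omega\big)&\text{if }\xi=0.
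\end{cases}
\end{equation}
All weights are at least $b$. Samples of type $0$ carry no information about $\sigma$. Their role is to hide the informative samples when $\lambda$ is small.

\begin{lemma}\label{lem:kl}
With the weights \eqref{eq:prior}, neighbors satisfy
$\KL(Q_\sigma\|Q_{\sigma'})=O\big(M\gamma^4\min\{\lambda^2,\lambda^4\}\,\alpha/m\big)$.
\end{lemma}

\begin{proof}
Given $\sigma$ the samples are independent and identically distributed, so it suffices to treat one sample.

\emph{Reduction to signs.} Call a point \emph{special} if it is in the symmetric difference of the two lines on which $\sigma$ and $\sigma'$ differ. Call the remaining points other than $o_3$ \emph{ordinary}. Under both hypotheses, $\theta_1$ and $\theta_2$ give the special points the same mass $\beta\le\alpha/m$. Give a point other than $o_3$ the sign $y=+1$ if it is in $C_1$ under $\sigma$, and $y=-1$ otherwise.

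The pattern that records which draws are $o_3$, ordinary or special has the same law under both hypotheses. Given the pattern and the signs, the law of the points depends neither on the hypothesis nor on $\xi$. Given the pattern and $\xi$, the signs are independent with mean $\xi\tau$, except that under $\sigma'$ the special signs have mean $-\xi\tau$. So we need to bound the divergence between the laws of the signs, averaged over the pattern.

Suppose the pattern has $r_0$ ordinary and $r_1$ special draws, and let $r=r_0+r_1$. Let $P_1$ and $P_0$ be the mass functions of $\mathrm{Bin}(2n,4b)$ and $\mathrm{Bin}(2n,\omega)$. Then $r$ has law $(P_0+P_1)/2$, and $\E[r_0r_1\mid r]\le\beta r(r-1)$. Given the pattern, the types $\pm1$ are equally likely and have total probability $\pi=P_1(r)/(P_0(r)+P_1(r))$.

Define functions of the signs by
\[
U_0\pm V_0=\prod_{\text{ordinary}}(1\pm\tau y),\qquad U_1\pm V_1=\prod_{\text{special}}(1\pm\tau y).
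\]
Write $\langle\cdot\rangle$ for the average over uniform signs. Relative to uniform signs, the densities under $\sigma$ and $\sigma'$ are
\[
f_\pm=1-\pi+\pi(U_0U_1\pm V_0V_1).
\]

\emph{A bound for all $\lambda$.} By convexity, $\KL(f_+\|f_-)$ is at most $\pi$ times the divergence between the densities $U_0U_1\pm V_0V_1$. Adding the divergence in the opposite direction, we get
\[
\KL(f_+\|f_-)\le4\pi\Big\langle V_0V_1\artanh\frac{V_0V_1}{U_0U_1}\Big\rangle
\le4\pi\Big\langle V_0\artanh\frac{V_0}{U_0}\Big\rangle\Big\langle V_1\artanh\frac{V_1}{U_1}\Big\rangle.
\]
The second step uses $\artanh(xx')\le x\artanh x'\le\artanh x\,\artanh x'$ for $x,x'\in[0,1)$. Now $\artanh(V_0/U_0)=\artanh(\tau)\sum_{\text{ordinary}}y$, and $\langle V_0y\rangle=\tau$ for each ordinary sign. The first average on the right is therefore $r_0\tau\artanh\tau$, and likewise the second is $r_1\tau\artanh\tau$. Since $\artanh\tau\le1.1\tau$, the divergence is at most $5\pi r_0r_1\tau^4$. Its average over the pattern is at most
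\[
\frac52\beta\tau^4\sum_rP_1(r)\,r(r-1)\le\frac52\beta\tau^4(8\lambda)^2=O(\beta\gamma^4\lambda^2).
\]
This proves the lemma when $\lambda>1/16$.

\emph{A bound for $\lambda\le1/16$.} Here $\omega=1/(4n)$. We have
\[
\langle V_0^2\rangle=\sum_{h\text{ odd}}\binom{r_0}h\tau^{2h}\le r_0\tau^22^{r_0},
\]
and similarly for $V_1$. We bound the divergence by the $\chi^2$ divergence and use $f_-\ge1-\pi$:
\[
\KL(f_+\|f_-)\le\frac{4\pi^2}{1-\pi}\,r_0r_1\tau^42^r.
\]
The average over the pattern is at most $2\beta\tau^4\sum_rr(r-1)2^rP_1(r)^2/P_0(r)$. Since $(1-\omega)^{2n}\ge\frac12$,
\[
\frac{P_1(r)^2}{P_0(r)}\le2\binom{2n}r\Big(\frac{16b^2}\omega\Big)^r\le\frac{2(128\lambda^2)^r}{r!}.
\]
The average is therefore at most $4\beta\tau^4(256\lambda^2)^2e^{256\lambda^2}=O(\beta\gamma^4\lambda^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with fixed weights. Under $D_j$, a point of a plane has mass $\phi^j_1\alpha/(mq)$ if it is on the selected line and $\kappa\phi^j_2\alpha/(mq)$ otherwise. Passing to a neighbor exchanges these masses in at most $q$ pairs of points. Hence the divergence condition of Lemma~\ref{lem:fano} holds with
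\begin{equation}\label{eq:fixed}
B=2n\sum_j(\phi^j_1-\kappa\phi^j_2)\log\frac{\phi^j_1}{\kappa\phi^j_2}.
\end{equation}

\emph{The first inequality.} Take $K=2$ and $\kappa=2b$. Let $\phi^j_1/\phi^j_2$ equal $\kappa$ for $\lfloor M/2\rfloor$ of the samples and $\kappa e^{3\gamma}$ for the others. All weights are at least $b$, and $\phi^j_1\le6b$. Each group holds at least a third of the samples, so the log-ratios have variance at least $\frac29(3\gamma)^2\ge\gamma^2$. They lie in an interval of length at most $1$, so the truncation in Definition~\ref{def:gap} does not affect the minimum over $u$. Thus the weights have ratio gap $\gamma$. By \eqref{eq:fixed}, $B\le2nM\cdot6b(3\gamma)^2$. Lemma~\ref{lem:fano} gives
\begin{equation}\label{eq:first}
M\lambda\gamma^2=\Omega\Big(\frac{d\log\frac1{b\epsilon}+\log\frac1\delta}\epsilon\Big).
\end{equation}

\emph{The second inequality.} Suppose first that $M<32\log(2/\delta)$. Then \eqref{eq:first} gives $\lambda\gamma^2=\Omega(1/\epsilon)$, so $\lambda\gamma^2\ge1$ for small $\epsilon$. In that case $\Psi=\lambda\gamma^2$, and \eqref{eq:first} is enough.

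Otherwise use the random weights \eqref{eq:prior}. By the Chernoff bound, each of the types $\pm1$ occurs in at least $M/8$ samples, except with probability at most $2e^{-M/32}\le\delta$. For every pair of clusters, the log-ratios of the weights under these two types differ by at least $\log\frac{1+\tau}{1-\tau}\ge2\tau$. Any $u$ is at distance at least $\tau$ from one of them. Since $\tau^2/8\ge\gamma^2$, the weights then have ratio gap $\gamma$. The algorithm thus succeeds with probability at least $1-2\delta$ under every $Q_\sigma$. Lemmas~\ref{lem:fano} and~\ref{lem:kl} give
\[
M\gamma^4\min\{\lambda^2,\lambda^4\}=\Omega\Big(\frac{d\log\frac1\epsilon+\log\frac1\delta}\epsilon\Big).
\]
Together with \eqref{eq:first}, this is the bound on $M\Psi$.

\emph{The statement about $g$.} Take $K=3$, $\kappa=1$,
\[
\Phi^1=\big(\tfrac13,\tfrac13,\tfrac13\big)\qquad\text{and}\qquad\Phi^2=\big(2b(1+2g),\ 2b(1-2g),\ 1-4b\big).
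\]
In \eqref{eq:oldgap} the set $I=\{1,2\}$ contributes exactly $g$. For $b\le1/32$ and $g\le1/8$, every other set contributes more than $1/8$. So the gap is $g$, and all weights are at least $b$. By \eqref{eq:fixed}, $B=O(nbg^2)$, and Lemma~\ref{lem:fano} completes the proof.
\end{proof}

\end{document}
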